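# The Sample Complexity of Closed-form Estimators for One-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to recover an $s$-sparse unit vector in $\mathbb R^n$ from one-bit measurements is to multiply the signs by a matrix and shrink the result. With Gaussian measurements, this reaches error $\epsilon$ from $O(s\log n/\epsilon^2)$ bits. We ask how much can be gained by optimizing the matrix, the shrinkage rule and the measurements together. Suppose that the measurement matrix is nonadaptive and rotation-invariant, with arbitrarily dependent columns, that the shrinkage preserves order, and that each sign is flipped with probability $p\le1/4$. We prove that the sample complexity of recovering a fixed signal with probability $0.9$ is, up to factors of $\log n$,

$$\min\left\{\frac{s}{\epsilon^2},\frac{\sqrt{sn}}{\epsilon}\right\}+\frac{ps}{\epsilon^2}.$$

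For approximately sparse vectors, $s$ is replaced by $\min\{s/\epsilon^2,n\}$. For at most $n^{1-\Omega(1)}$ independent Gaussian measurements and small $\epsilon$, we show that the estimator of Zhang, Yi and Jin is optimal in this class up to a constant, separately for every roughly balanced link function. Finally, the invariance assumption cannot be dropped. Without noise, a design tailored to the coordinate basis recovers exactly sparse vectors in closed form from $O(s^{3/2}\log s/\epsilon+s^2\log^2n)$ bits.

## 1. Introduction

One-bit compressive sensing seeks the direction of a sparse vector $\mathbf x_*$ from the possibly corrupted signs $\mathbf y$ of $U^\top\mathbf x_*$, where $U\in\mathbb R^{n\times m}$ (Boufounos & Baraniuk, 2008). Zhang, Yi and Jin (2014) showed that a single formula is enough. Their passive estimator is

$$\hat{\mathbf x}=\frac{P_\gamma(V\mathbf y)}{\|P_\gamma(V\mathbf y)\|_2},\tag{1}$$

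where $V=U/m$, the map $P_\gamma(t)=\operatorname{sign}(t)(|t|-\gamma)_+$ acts entrywise, and $0/0=0$. For Gaussian $U$, it uses $O(s\log n/\epsilon^2)$ measurements for exactly sparse vectors and $O(s\log n/\epsilon^4)$ for approximately sparse ones.

In the noiseless case, iterative methods are now known to save a factor of about $1/\epsilon$ in both bounds. Could a better formula do the same? The matrix $V$ could be a pseudo-inverse, or it could be trained for the given $U$ with unlimited computation. The threshold could be tuned on the data, and the columns of $U$ could be correlated.

We study the class of *one-step* estimators, which allows all of these changes. Its only requirement is that the output respect the order of some linear score $V\mathbf y$. Our contributions are as follows.

- For independent Gaussian measurements with $m\le n^{1-\Omega(1)}$, no one-step estimator improves either bound of Zhang et al. by more than a constant. This holds for each roughly balanced link, including noiseless signs, once $\epsilon$ is below its correlation parameter $\lambda$.
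- For rotation-invariant designs with random flips, we determine the sample complexity up to factors of $\log n$. Without noise, the rate $1/\epsilon$ is attainable in closed form for exactly sparse vectors, but only at the price of a factor $\sqrt n$. At a constant flip rate, it is not attainable.
- For noiseless, exactly sparse recovery, we construct a non-invariant design for which (1) attains the rate $1/\epsilon$ with only an additive $s^2\log^2n$ dependence on the dimension.

## 2. Related Work

Plan & Vershynin (2013) maximize $\mathbf x^\top U\mathbf y$ over a convex set. The penalized version of this program is (1). Other ways of shrinking $U\mathbf y$ were studied by Zhu & Gu (2015), Chen & Banerjee (2015), Plan et al. (2017) and Shen (2020). Their bounds for exactly sparse vectors all scale as $1/\epsilon^2$. When Gaussian noise is added before quantization, this scaling is necessary for every decoder (see, e.g., Plan et al., 2017).

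Such arguments cannot apply to noiseless signs, because better decoders exist there. The optimal sample complexity for exactly sparse vectors is $\tilde\Theta(s/\epsilon)$ (Jacques et al., 2013), and binary iterative hard thresholding attains it (Matsumoto & Mazumdar, 2022). For uniform recovery of approximately sparse vectors from Gaussian measurements in high dimension, it is $\tilde\Theta(s/\epsilon^3)$ (Chen & Yuan, 2024; Chen et al., 2026). To our knowledge, these were also the best noiseless lower bounds for (1) with an unrestricted $V$.

The closest lower bounds for restricted decoders concern different problems. Shevchenko et al. (2023) treat dense Gaussian signals and the decoder $V\operatorname{sign}(U^\top\mathbf x)$, with no shrinkage or normalization. They show that its relative squared error is at least of order $\min\{1,n/m\}$. Garg et al. (2026) treat unquantized measurements and prove, by a rank argument, that uniform linear recovery in the $\ell_\infty$ norm needs about $s^2$ of them. Our setting involves nonlinear measurements, a failure probability and sample sizes beyond $n$. We use an entropy argument instead.

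Several ingredients are borrowed. The restriction to hyperplanes near a base point also appears in Chen et al. (2026). Random thresholds are standard (Knudson et al., 2016; Dirksen & Mendelson, 2021). So is the use of sparse sign measurements to isolate the support (Gopi et al., 2013; Acharya et al., 2017).

*Table 1. Sample complexities for exactly sparse vectors, without logarithmic factors. The flip rate is $p\le1/4$.*

| Decoder | Design | Sample complexity | Reference |
|---|---|---|---|
| Any, $p=0$ | Gaussian | $\Theta(s/\epsilon)$ | Jacques et al. (2013) |
| (1) with $V=U/m$ | Gaussian | $O(s/\epsilon^2)$ | Zhang et al. (2014) |
| Multi-stage | Adaptive | $O(\min\{s/\epsilon^2,s\sqrt n/\epsilon\})$ | Zhang et al. (2014) |
| Best one-step | Best rotation-invariant | $\Theta(\min\{s/\epsilon^2,\sqrt{sn}/\epsilon\}+ps/\epsilon^2)$ | Corollary 1 |
| (1), $p=0$ | Tailored to the basis | $O(s^{3/2}/\epsilon+s^2)$ | Theorem 4 |

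## 3. One-step Estimators for 1-bit CS

### 3.1. Preliminaries

Logarithms are natural, $\operatorname{sign}(0)=1$, and $c,C$ denote positive absolute constants that may change between lines. We fix a sufficiently small absolute constant $c_0$. Throughout, $4\le s\le n$, $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, where $n_0$ and $\epsilon_0$ are suitable absolute constants.

The signal class $\mathcal X$ is one of two sets of unit vectors, each with an effective sparsity $k$:

- *Exactly sparse:* $\|\mathbf x\|_0\le s$, with $k=s$.
- *Approximately sparse:* $\|\mathbf x\|_1\le\sqrt s$, with $k=\min\{s/\epsilon^2,n\}$.

The design $U=[\mathbf u_1,\dots,\mathbf u_m]$ and the matrix $V\in\mathbb R^{n\times m}$ are drawn jointly, without knowledge of $\mathbf x_*$. Given $(U,V)$, the bits $y_l\in\{\pm1\}$ are independent with means $\theta(\mathbf x_*^\top\mathbf u_l)$, where $\theta:\mathbb R\to[-1,1]$ is the link. As in Plan & Vershynin (2013), let $\lambda=\mathrm E[g\theta(g)]$ for $g\sim\mathcal N(0,1)$. The *flip model* is the special case

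$$y_l=\xi_l\operatorname{sign}(\mathbf x_*^\top\mathbf u_l),\qquad \Pr(\xi_l=-1)=p<1/2,\tag{2}$$

with independent signs $\xi_l$.

The design is *rotation-invariant* if its columns are nonzero and $OU$ has the same law as $U$ for every orthogonal $O$. Such a sensor works equally well in every sparsity basis. We never require invariance of $V$.

**Definition 1.** *Rank the coordinates by decreasing value of $V\mathbf y$, breaking ties in favor of the smaller index. An estimator $\hat{\mathbf x}$ is* one-step *if*

$$\hat x_j\le\max\{\hat x_i,0\}\quad\text{whenever } i \text{ is ranked before } j.\tag{3}$$

*It is* $\epsilon$-accurate *if $\Pr(\|\hat{\mathbf x}-\mathbf x_*\|_2\le\epsilon)\ge0.9$ for each fixed $\mathbf x_*\in\mathcal X$.*

Apart from (3), $\hat{\mathbf x}$ may depend on $(U,V,\mathbf y)$ in any way. With consistent tie-breaking, the definition covers soft and hard thresholding at data-dependent levels. It also covers the maximization of $\mathbf x^\top V\mathbf y$ under any permutation-invariant constraint or penalty.

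### 3.2. Independent Gaussian Measurements

For standard Gaussian $U$ and $\lambda>0$, Theorem 1 of Zhang et al. (2014) states that (1) is $\epsilon$-accurate when

$$m\ge\frac{Cs\log n}{\lambda^2\epsilon^2}\ \text{ (exactly sparse)},\qquad m\ge\frac{Cs\log n}{\lambda^2\epsilon^4}\ \text{ (approximately sparse)}.\tag{4}$$

Our first result is a converse.

**Theorem 1.** *Let $U$ have independent $\mathcal N(0,1)$ entries, with $m\le c_0n$. Let $\theta$ be any link with $|\mathrm E\,\theta(g)|\le1/2$ and $\lambda\ge\epsilon$. If a one-step estimator is $\epsilon$-accurate, then*

$$m\ge\frac{c\,k\log(n/m)}{\lambda^2\epsilon^2}.$$

**Remark** For $m\le n^{1-\alpha}$ with fixed $\alpha>0$, this matches (4) in all of $s,n,\lambda$ and $\epsilon$. Knowing the link therefore gains only a constant factor. The proof also applies to scores $V\psi(\mathbf y)$, where $\psi:\{\pm1\}^m\to\mathbb R^D$ is any fixed feature map and $m\le D\le c_0n$, with $\log(n/D)$ in place of $\log(n/m)$.

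### 3.3. Rotation-invariant Measurements

We now allow dependent columns and any number of measurements.

**Theorem 2.** *In the flip model, suppose that a one-step estimator is $\epsilon$-accurate for a rotation-invariant design.*

*(i) If $m\le c_0n$, then $m\ge ck\log(n/m)/\epsilon^2$.*

*(ii) If $m>c_0n$, then $m\ge c\sqrt{kn/\log n}\,/\epsilon$.*

*(iii) In both cases, $m\ge cpk/\epsilon^2$.*

To match (ii) and (iii), we compare $n$ orthogonal measurements with multiples of one shared reference measurement.

**Construction 1.** Let $m=nL$ for an integer $L\geq 1$, and let $T=60\sqrt{\log n}$.

1. Let $\mathbf a_1,\dots,\mathbf a_n$ be $\sqrt n$ times the columns of a Haar orthogonal matrix. Independently draw $\mathbf g\sim\mathcal N(0,I_n)$.
2. Split $[-T,T]$ into $L$ equal intervals. For each $i\le n$ and $l\le L$, independently draw $\tau_{il}$ uniformly from the $l$-th interval.
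3. Take the columns of $U$ and $V$ to be
$$\mathbf u_{il}=\mathbf a_i-\tau_{il}\mathbf g,\qquad \mathbf v_{il}=\frac{T}{(1-2p)m}\,\mathbf a_i.$$

This design is rotation-invariant and nonadaptive.

**Theorem 3.** *In the flip model with $p\le1/4$, use Construction 1 and set $\gamma=C(\sqrt n/m+\sqrt{p/m})\log n$ for a suitable $C$. Then (1) is $\epsilon$-accurate whenever $m$ is a multiple of $n$ with*

$$m\ge C'\left(\frac{\sqrt{kn}\log n}{\epsilon}+\frac{pk\log^2n}{\epsilon^2}\right),$$

*where $C'$ is an absolute constant.*

We use (4) when $k/\epsilon^2<n$. Otherwise $n\le\sqrt{kn}/\epsilon$, and we use Theorem 3. Together with Theorem 2, this gives the following.

**Corollary 1.** *In the flip model with $p\le1/4$, let $m_*$ be the least $m$ for which some rotation-invariant design admits an $\epsilon$-accurate one-step estimator. Then*

$$\frac{cM}{\sqrt{\log n}}\le m_*\le CM\log^2n,\qquad M=\min\left\{\frac k{\epsilon^2},\frac{\sqrt{kn}}\epsilon\right\}+\frac{pk}{\epsilon^2}.$$

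**Remark** For noiseless, approximately sparse recovery there are three regimes, since $M=\min\{s/\epsilon^4,\sqrt{sn}/\epsilon^2,n/\epsilon\}$. For noiseless, exactly sparse recovery, the term $\sqrt{sn}/\epsilon$ is smaller by $\sqrt s$ than the corresponding term for the adaptive algorithm of Zhang et al. For constant $p$, in contrast, their adaptive algorithm beats every scheme in Corollary 1 once $\epsilon\ll1/(\sqrt n\log n)$.

### 3.4. Measurements Tailored to the Basis

**Theorem 4.** *For exactly sparse vectors and $p=0$, there are nonadaptive random matrices $U,V$ and a threshold $\gamma$ for which (1) is $\epsilon$-accurate with*

$$m=O\left(\frac{s^{3/2}\log s}{\epsilon}+s^2\log^2n\right).$$

**Remark** For fixed $s$ and $n\asymp\epsilon^{-3}$, this is $O(1/\epsilon)$, whereas every rotation-invariant design needs $\Omega(\log n/\epsilon^2)$ for one-step recovery.

## 4. Analysis

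The lower bounds share one idea. A linear score has too few parameters to adapt to each of about $n$ possible locations of a large entry. That entry therefore acts as fresh noise on the small entries, even though the decoder knows $U$.

Let $N=\lfloor n/4\rfloor$, $\mathcal T=\{4,\dots,N+3\}$ and $K_0=\max\{1,\lfloor k/4096\rfloor\}$. Note that $K_0\ge k/8192$. We place $K$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_K$ of size $b$ among the coordinates larger than $N+3$, using one of two settings:

- **(S1)** $b=\lfloor(n/m)^{1/4}\rfloor$ and $K=\min\{K_0,m\}$, when $m\le c_0n$.
- **(S2)** $b=2$ and $K=K_0$.

In both settings $Kb\le n/2$, so the blocks fit. Put $\eta=8\epsilon/\sqrt K$. The *winner* of a block is its highest-ranked coordinate.

**Lemma 1.** *Let $\mathbf h$ have at most three nonzero entries, all outside the blocks, with $1\le\|\mathbf h\|_2^2\le2$. Choose $j_t\in\mathcal B_t$ for each $t$, and let $\mathbf x_*$ be the normalization of $\mathbf h+\eta\sum_t\mathbf e_{j_t}$. Then $\mathbf x_*\in\mathcal X$, and every $\epsilon$-accurate one-step estimator satisfies*

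$$\frac1K\sum_{t=1}^K\Pr(j_t\text{ is not the winner of }\mathcal B_t)\le\frac15.$$

The next lemma says that if a linear classifier fits many random labels, each label must be partly predictable from the remaining data. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $b\ge2$ and $N/D\ge\max\{C_0,b^2\}$. Let $J_1,\dots,J_N$ be independent and uniform on $\{1,\dots,b\}$. Let $Y=(Y_1,\dots,Y_N)$ be finitely valued random vectors in $\mathbb R^D$, and let $\mathbf v_1,\dots,\mathbf v_b$ be arbitrary random vectors on the same probability space. Put $\hat J_i=\arg\max_j\mathbf v_j^\top Y_i$, breaking ties by index. If $\frac1N\sum_i\Pr(\hat J_i\ne J_i)\le1/4$, then*

$$\frac1N\sum_{i=1}^N\mathrm I\big(J_i;\,Y,(J_{i'})_{i'\ne i}\big)\ge0.16\log b.$$

All lemmas are proved after the theorems.

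### 4.1. Proof of Theorem 1

We use (S1). For $i\in\mathcal T$ and $t\le K$, draw $J_{it}$ uniformly from $\mathcal B_t$, independently of each other and of $(U,V)$. Write $\mathbf J_i=(J_{it})_t$. Let $Y_i$ be the measurement vector of the normalization of

$$\mathbf e_i+\eta\sum_t\mathbf e_{J_{it}}.$$

All $N$ signals are measured with the same $U$ and with independent noise.

Let $Z_i$ consist of the rows of $U$ other than row $i$, together with all $(\mathbf J_{i'},Y_{i'})$ for $i'\ne i$. No other signal involves coordinate $i$. Hence $Z_i$, $\mathbf J_i$ and row $i$ of $U$ are independent.

Given $(Z_i,\mathbf J_i)$, the entries of $Y_i$ are therefore independent, with means $\bar\theta(g_l)$. Here $g_l=K^{-1/2}\sum_tU_{J_{it},l}$ is standard Gaussian, and

$$\bar\theta(z)=\mathrm E_g\,\theta\big(\tau z+\sqrt{1-\tau^2}\,g\big),\qquad \tau=\frac{8\epsilon}{\sqrt{1+64\epsilon^2}}.$$

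Passing from $\theta$ to $\bar\theta$ multiplies the Hermite coefficient of degree $q$ by $\tau^q$. The coefficient of degree one is $\lambda$, and $\mathrm E\,\theta(g)^2\le1$. Thus $\operatorname{Var}\bar\theta(g)\le\lambda^2\tau^2+\tau^4$.

Let $\mu=\mathrm E\,\theta(g)$. The Kullback–Leibler divergence of a sign with mean $a$ from a sign with mean $\mu$ is at most the $\chi^2$ divergence $(a-\mu)^2/(1-\mu^2)$. Comparing $Y_i$ with independent signs of mean $\mu$ gives

$$\mathrm I(\mathbf J_i;Y_i\mid Z_i)\le\frac{m(\lambda^2\tau^2+\tau^4)}{1-\mu^2}\le Cm\lambda^2\epsilon^2,\tag{5}$$

where we used $\epsilon\le\lambda$ and $|\mu|\le1/2$.

By Lemma 1 and Markov's inequality, at least $K/5$ blocks have error probability at most $1/4$, averaged over $i$. We apply Lemma 2 to each such block $t$, with $D=m$ and the corresponding rows of $V$. The size condition holds because $N/m\ge n/(5m)$, $b^2\le\sqrt{n/m}$ and $c_0$ is small. Since $Z_i$ contains all the other labels and measurement vectors, and is independent of $J_{it}$, we obtain

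$$\frac1N\sum_{i\in\mathcal T}\mathrm I(J_{it};Y_i\mid Z_i)\ge0.16\log b.$$

The labels $J_{i1},\dots,J_{iK}$ are independent given $Z_i$, so

$$\sum_t\mathrm I(J_{it};Y_i\mid Z_i)\le\mathrm I(\mathbf J_i;Y_i\mid Z_i).$$

With (5), this gives $K\log b\le Cm\lambda^2\epsilon^2$. Since $\lambda\le1$ and $\epsilon_0$ is small, $K=m$ is impossible. Hence $K=K_0$, and the theorem follows from $\log b\ge\frac18\log(n/m)$. ∎

### 4.2. Proof of Theorem 2, Parts (i) and (ii)

For (i), we use (S1) with $d=2m$ and $\delta=1$. For (ii), we use (S2) with

$$d=2\lfloor c_0n\rfloor,\qquad\delta=\frac{c_0n}{200\,m\sqrt{\log n}}\le1.$$

In both cases we will prove

$$d\eta^2/\delta^2\ge0.14\log b.\tag{6}$$

In case (i), this says $128m\epsilon^2\ge0.14K\log b$. It rules out $K=m$ and gives the claim. In case (ii), it rearranges to $m^2\ge cK_0n/(\epsilon^2\log n)$, as required. In case (ii) we may also assume $\eta\le\delta$, since otherwise (6) is immediate.

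Apply Lemma 1 with $\mathbf h=\mathbf e_1+\delta\mathbf e_i$, and average over $i\in\mathcal T$ and over the choices $j_t$. We find a block $\mathcal B$ and fixed choices in the other blocks with the following property. Let $\mathbf w$ be $\mathbf e_1$ plus the contribution of those other blocks, and let

$$\mathbf z_i=\mathbf w+\delta\mathbf e_i+\eta\mathbf e_{J_i},\qquad i\in\mathcal T,$$

where the $J_i$ are independent and uniform on $\mathcal B$. Then the winner of $\mathcal B$ differs from $J_i$ with probability at most $1/5$, averaged over $i$. We measure all the $\mathbf z_i$ with the same $U$ and the same flips, which does not change these probabilities.

**Step 1: At most $d$ measurements matter.** In case (i), let $\mathcal A=\{1,\dots,m\}$. In case (ii), put $\bar{\mathbf u}_l=\sqrt n\,\mathbf u_l/\|\mathbf u_l\|_2$ and

$$\mathcal A_0=\big\{l:|\bar{\mathbf u}_l^\top\mathbf w|\le4\delta\sqrt{\log n}\big\}.$$

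Let $\mathcal A=\mathcal A_0$ if $|\mathcal A_0|\le d$, and $\mathcal A=\emptyset$ otherwise.

Each $\bar{\mathbf u}_l$ is uniform on the sphere of radius $\sqrt n$. Since $\|\mathbf w\|_2\ge1$, the density of $\bar{\mathbf u}_l^\top\mathbf w$ is at most $1/2$. Thus $\mathrm E|\mathcal A_0|\le4\delta m\sqrt{\log n}\le d/50$, and $\Pr(\mathcal A\ne\mathcal A_0)\le0.02$.

Now fix $i$ and $J_i$. Let $\alpha,\beta$ be the coordinates of $\bar{\mathbf u}_l$ along the orthogonal directions of $\mathbf w$ and $\mathbf z_i-\mathbf w$. Their joint density is

$$\frac{n-2}{2\pi n}\left(1-\frac{\alpha^2+\beta^2}n\right)_+^{(n-4)/2}\le\frac{e^{-\beta^2/4}}{2\pi}.$$

Suppose that $l\notin\mathcal A_0$ and that $\mathbf u_l^\top\mathbf z_i$ and $\mathbf u_l^\top\mathbf w$ have different signs. Since $\|\mathbf z_i-\mathbf w\|_2\le2\delta$, we have $|\alpha|\le2\delta|\beta|$ and $|\beta|\ge2\sqrt{\log n}$. This has probability at most

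$$\frac1\pi\int_{2\sqrt{\log n}}^\infty4\delta\beta e^{-\beta^2/4}\,d\beta=\frac{8\delta}{\pi n}.$$

The sum over $l$ is at most $0.01$. In both cases, then, for each $i$ we have with probability at least $0.97$ that

$$\operatorname{sign}(\mathbf u_l^\top\mathbf z_i)=\operatorname{sign}(\mathbf u_l^\top\mathbf w)\quad\text{for all }l\notin\mathcal A.\tag{7}$$

**Step 2: The labels must be predictable.** Let $Y_i\in\mathbb R^{d+1}$ list $\operatorname{sign}(\mathbf u_l^\top\mathbf z_i)$ for $l\in\mathcal A$, padded with zeros and followed by a $1$. For $j\in\mathcal B$, let $\mathbf v_j$ list $V_{jl}\xi_l$ for $l\in\mathcal A$, padded in the same way and followed by

$$\sum_{l\notin\mathcal A}V_{jl}\,\xi_l\operatorname{sign}(\mathbf u_l^\top\mathbf w).$$

Under (7), the score of coordinate $j$ for signal $i$ equals $\mathbf v_j^\top Y_i$. This linear classifier therefore has average error at most $0.23$. Moreover, $N/(d+1)\ge n/(15\min\{m,c_0n\})\ge\max\{C_0,b^2\}$. Lemma 2 gives

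$$\frac1N\sum_{i\in\mathcal T}\mathrm I\big(J_i;\,Y,(J_{i'})_{i'\ne i}\big)\ge0.16\log b.\tag{8}$$

**Step 3: Invariance limits prediction.** We need the following lemma.

**Lemma 3.** *Let $\mathbf a_1,\dots,\mathbf a_{q+r}$ be the columns of a uniformly random $d\times(q+r)$ matrix with orthonormal rows, where $d$ is even and $d+2\le r/100$. Let $J\in\{1,\dots,q\}$ be independent of this matrix. For $\delta,\eta>0$,*

$$\mathrm I\big(J;\,\delta\mathbf a_{q+1}+\eta\mathbf a_J\mid\mathbf a_1,\dots,\mathbf a_q\big)\le0.011+d\eta^2/\delta^2.$$

By invariance, we may realize $U=O^\top W$, where $W$ has the law of $U$ and $O$ is an independent Haar matrix. Let $\mathcal F=(W,O\mathbf w)$. It determines all $\mathbf u_l^\top\mathbf w$ and $\|\mathbf u_l\|_2$, and hence $\mathcal A$.

As a function of $\mathcal F$, choose $Q\in\mathbb R^{n\times d}$ with orthonormal columns orthogonal to $O\mathbf w$, such that the span of these columns and $O\mathbf w$ contains every column $W_l$ with $l\in\mathcal A$. Put $\mathbf a_j=Q^\top O\mathbf e_j$ for $j\in\mathcal T\cup\mathcal B$. These $\mathbf e_j$ are orthogonal to $\mathbf w$, so

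$$\mathbf u_l^\top\mathbf z_i=W_l^\top O\mathbf w+(Q^\top W_l)^\top(\delta\mathbf a_i+\eta\mathbf a_{J_i}),\qquad l\in\mathcal A.$$

Thus $Y_i$ is a function of $\mathcal F$ and $\delta\mathbf a_i+\eta\mathbf a_{J_i}$.

Given $\mathcal F$, the matrix $O$ acts as a uniformly random isometry from $\mathbf w^\perp$ to $(O\mathbf w)^\perp$. Hence the $\mathbf a_j$ are independent of $\mathcal F$, and are distributed as $N+b$ columns of a uniformly random $d\times(n-1)$ matrix with orthonormal rows.

For $i'\ne i$, the vector $Y_{i'}$ is determined by $\mathcal F$, $J_{i'}$ and $(\mathbf a_j)_{j\ne i}$. Data processing and independence give

$$\mathrm I\big(J_i;\,Y,(J_{i'})_{i'\ne i}\big)\le\mathrm I\big(J_i;\,\delta\mathbf a_i+\eta\mathbf a_{J_i}\mid(\mathbf a_j)_{j\in(\mathcal T\cup\mathcal B)\setminus\{i\}}\big).$$

Lemma 3 applies with $q=N+b-1$ and $r=n-N-b\ge n/2$, because $d\le2c_0n$. With (8), it gives $0.16\log b\le0.011+d\eta^2/\delta^2$. Since $0.011\le0.02\log2$, this proves (6). ∎

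### 4.3. Proof of Theorem 2, Part (iii)

We use the following anti-concentration inequality.

**Lemma 4.** *(Esseen, 1968) Let $X_1,\dots,X_m$ be independent real random variables, with independent copies $X_l'$. For every interval $\Delta$ of length $\ell>0$,*

$$\Pr\Big(\sum_lX_l\in\Delta\Big)\le C\Big(\sum_l\mathrm E\min\{(X_l-X_l')^2/\ell^2,1\}\Big)^{-1/2}.$$

Assume $p>0$ and use (S2). Let $\mathbf h$ be uniform on the unit sphere of the first three coordinates. Averaging Lemma 1 gives a block $\{j,j'\}$ with $j<j'$, and fixed choices in the other blocks, for which the error probability averaged over $\mathbf h$ and the two choices is at most $1/5$.

Let $\mathbf y,\mathbf y'$ be the measurements for the choices $j,j'$, generated with the same $\mathbf h$ and the same flips. Let $\mathbf v$ be row $j$ of $V$ minus row $j'$. Both winners are correct exactly on the event

$$\mathcal E=\{\mathbf v^\top\mathbf y\ge0>\mathbf v^\top\mathbf y'\},$$

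so $\Pr(\mathcal E)\ge3/5$.

Put $\mathcal D=\{l:y_l\ne y_l'\}$ and $\pi_l=\Pr(l\in\mathcal D\mid U,V)$. Let $R_l$ be the norm of the first three entries of $\mathbf u_l$. Given $U$, the variable $\mathbf h^\top\mathbf u_l$ is uniform on $[-R_l,R_l]$. Hence

$$\pi_l\le\frac{\eta\,|U_{jl}-U_{j'l}|}{2R_l}.$$

This ratio depends only on the direction of $\mathbf u_l$, so we may compute its moments with a standard Gaussian vector. Since $\mathrm E[1/\chi_3^2]=1$, we get $\mathrm E\pi_l^2\le\eta^2/2$, and so $\mathrm E\|\boldsymbol\pi\|_2\le\eta\sqrt m$.

Condition on $(U,V)$ and let $A=C_1/p$, where $C_1$ is a large constant. We claim that

$$\Pr(\mathcal E\mid U,V)\le\sqrt A\,\|\boldsymbol\pi\|_2+0.1.\tag{9}$$

The event $\mathcal E$ requires $\mathcal D$ to meet the support of $\mathbf v$. If $\|\mathbf v\|_0\le A$, then (9) follows from a union bound and the Cauchy–Schwarz inequality.

Otherwise, choose $t>0$ with $\sum_l\min\{v_l^2/t^2,1\}=A$. By the Markov and Cauchy–Schwarz inequalities,

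$$\Pr\Big(\sum_{l\in\mathcal D}|v_l|\ge t\ \Big|\ U,V\Big)\le\sum_l\pi_l\min\{|v_l|/t,1\}\le\sqrt A\,\|\boldsymbol\pi\|_2.$$

Outside this event, $\mathcal E$ implies $\mathbf v^\top\mathbf y\in[0,2t]$. Now condition also on $\mathbf h$. Two independent copies of $v_ly_l$ differ by $2|v_l|$ with probability at least $p$. By Lemma 4, the probability of this interval is at most $C/\sqrt{pA}\le0.1$. This proves (9).

Taking expectations gives $1/2\le\eta\sqrt{C_1m/p}$, that is, $m\ge cpK_0/\epsilon^2$. ∎

### 4.4. Proof of Theorem 3

Let $\rho=1/|\mathbf g^\top\mathbf x_*|$. With probability at least $0.955$, we have $1/3\le\rho\le20$. For a unit vector $\mathbf z$, $\Pr(|\mathbf a_i^\top\mathbf z|>t)\le2e^{-t^2/2}$. So with probability $1-O(n^{-2})$, all $|\mathbf a_i^\top\mathbf x_*|$ and all entries $|a_{ij}|$ are at most $3\sqrt{\log n}$. We condition on $\mathbf g$ and $(\mathbf a_i)$ with these properties. In particular, $\rho|\mathbf a_i^\top\mathbf x_*|\le T$.

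Define $S_i=\frac TL\sum_l\operatorname{sign}(\mathbf u_{il}^\top\mathbf x_*)$. Then

$$\mathrm E S_i=\frac12\int_{-T}^T\operatorname{sign}(\mathbf a_i^\top\mathbf x_*-\tau\,\mathbf g^\top\mathbf x_*)\,d\tau=\rho\,\mathbf a_i^\top\mathbf x_*.$$

The integrand changes sign at most once, so at most one term of $S_i$ is random. The $S_i$ are therefore independent, and each lies in an interval of length $2T/L$.

The mean of $V\mathbf y$ over the flips is $\bar{\mathbf f}=\frac1n\sum_iS_i\mathbf a_i$. Since $\sum_i\mathbf a_i\mathbf a_i^\top=nI$, we have $\mathrm E\bar{\mathbf f}=\rho\mathbf x_*$ and $\sum_ia_{ij}^2=n$. Hoeffding's inequality and a union bound give, with probability at least $1-2/n$,

$$\|\bar{\mathbf f}-\rho\mathbf x_*\|_\infty\le2T\sqrt{n\log n}/m.$$

Given the thresholds, each coordinate of $V\mathbf y-\bar{\mathbf f}$ is a sum of independent centered variables. Their total variance is at most $16pT^2/m$, and each is bounded by $12T\sqrt{\log n}/m$. Bernstein's inequality gives, with probability at least $1-2/n$,

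$$\|V\mathbf y-\bar{\mathbf f}\|_\infty\le CT\big(\sqrt{p\log n/m}+\log^{3/2}n/m\big).$$

Altogether, with probability at least $0.95$,

$$\|V\mathbf y-\rho\mathbf x_*\|_\infty\le\gamma\quad\text{and}\quad1/3\le\rho\le20.\tag{10}$$

Under (10), the $j$-th entry of $P_\gamma(V\mathbf y)$ lies between $0$ and $\rho x_{*j}$, and is within $2\gamma$ of the latter. Therefore

$$\|P_\gamma(V\mathbf y)/\rho-\mathbf x_*\|_2^2\le\sum_j\min\{6\gamma,|x_{*j}|\}^2.$$

The assumption on $m$ gives $6\gamma\le\epsilon/(4\sqrt k)$. If $\mathbf x_*$ is exactly sparse, or if $k=n$, the sum is at most $k(6\gamma)^2\le\epsilon^2/16$. In the remaining case $k=s/\epsilon^2$, and the sum is at most $6\gamma\sqrt s\le\epsilon^2/4$. Normalization at most doubles the distance to a unit vector, which completes the proof. ∎

### 4.5. Proof of Theorem 4

We estimate the nonzero values in a smaller dimension. We then add a term to the score that cancels the threshold exactly on the support $\mathcal S$ of $\mathbf x_*$.

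Let $n'=\max\{100s^2,n_0\}$, and let $h_0$ be a uniformly random map from the $n$ coordinates to $n'$ buckets. Let $\mathbf x'$ be the vector of bucket sums of $\mathbf x_*$. With probability at least $0.995$, $h_0$ is injective on $\mathcal S$, so $\mathbf x'$ is a unit vector with the same nonzero values.

Apply Construction 1 to $\mathbf x'$, which is a linear image of $\mathbf x_*$. By (10), $O(s^2+s^{3/2}\log s/\epsilon)$ measurements give a linear score $\mathbf f'$ such that, with conditional probability at least $0.95$,

$$\|\mathbf f'-\rho\mathbf x'\|_\infty\le\frac{\epsilon}{6\sqrt s},\qquad1/3\le\rho\le20.$$

In particular, $\|\mathbf f'\|_\infty\le21$.

Next let $R=\lceil\log n\rceil$, and draw independent uniformly random maps $h_1,\dots,h_R$ into $100s^2R$ buckets each. For each bucket sum $t$, measure both $\operatorname{sign}(t)$ and $\operatorname{sign}(-t)$. Half their difference is $0$ if $t=0$, and is the sign of $t$ otherwise. Denote this value by $\sigma_{r,q}$ for bucket $q$ of $h_r$. This step uses $200s^2R^2$ measurements.

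With probability at least $0.995$, all of $h_1,\dots,h_R$ are injective on $\mathcal S$. With probability at least $1-n\cdot100^{-R}\ge0.99$, every $j\notin\mathcal S$ lies in at least one bucket that misses $\mathcal S$. All the events above hold together with probability more than $0.9$.

Set $\gamma=21R$, and define $V$ by

$$(V\mathbf y)_j=f'_{h_0(j)}+21\sum_{r=1}^R\sigma_{r,h_r(j)}.$$

For $j\notin\mathcal S$, one term of the sum vanishes. So $|(V\mathbf y)_j|\le\gamma$, and thresholding returns $0$.

For $j\in\mathcal S$, the score is $f'_{h_0(j)}+\gamma\operatorname{sign}(x_{*j})$. Thresholding returns $f'_{h_0(j)}$ if it has the sign of $x_{*j}$, and $0$ otherwise. Either way, the result is within $\epsilon/(6\sqrt s)$ of $\rho x_{*j}$.

Hence $\|P_\gamma(V\mathbf y)/\rho-\mathbf x_*\|_2\le\epsilon/2$, and normalization gives the claim. ∎

### 4.6. Proof of Lemma 1

If $K=1$, then $\mathbf x_*$ is $4$-sparse and belongs to both classes. Otherwise $K\le k/4096$. In the exactly sparse case, this gives $K+3\le s$. In the approximately sparse case, it gives

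$$\|\mathbf x_*\|_1\le\sqrt3+8\epsilon\sqrt K\le\sqrt3+\sqrt s/8\le\sqrt s.$$

The vector before normalization has squared norm at most $2+64\epsilon^2\le3$, so $x_{*j_t}\ge\eta/\sqrt3$. Suppose that $j\ne j_t$ wins block $t$. Then $x_{*j}=0$, and (3) gives $\hat x_{j_t}\le|\hat x_j|$. The absolute errors at $j$ and $j_t$ thus add up to at least $\eta/\sqrt3$, and their squares to at least $\eta^2/6$.

When $\|\hat{\mathbf x}-\mathbf x_*\|_2\le\epsilon$, at most $6\epsilon^2/\eta^2<K/10$ blocks can therefore have a wrong winner. The complementary event has probability at most $1/10$. ∎

### 4.7. Proof of Lemma 2

Given $Y$, the sequence $\hat J$ is determined by the truth values of $(\mathbf v_j-\mathbf v_{j'})^\top Y_i\ge0$ for $j<j'$. These are at most $Nb^2$ homogeneous linear inequalities in $bD$ variables. By the Sauer–Shelah lemma, they have at most $(eNb/D)^{bD}$ truth patterns. With $\kappa=N/D\ge b^2$, this gives

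$$\mathrm H(\hat J\mid Y)\le N\kappa^{-1/2}\log(e\kappa^{3/2})\le0.01N,$$

provided that $C_0$ is large.

Let $h_2$ be the binary entropy function. Fano's inequality and concavity give

$$\mathrm H(J\mid\hat J)\le N\Big(h_2(1/4)+\tfrac14\log(b-1)\Big)\le0.82N\log b.$$

The last inequality holds at $b=2$, and its slack increases with $b$.

On the other hand, conditioning reduces entropy, so the chain rule gives

$$\mathrm H(J\mid Y)\ge N\log b-\sum_i\mathrm I\big(J_i;\,Y,(J_{i'})_{i'\ne i}\big).$$

Since $\mathrm H(J\mid Y)\le\mathrm H(\hat J\mid Y)+\mathrm H(J\mid\hat J)$, the average information is at least $0.18\log b-0.01\ge0.16\log b$. ∎

### 4.8. Proof of Lemma 3

Realize the matrix as $S^{-1/2}G$, where $G$ is a $d\times(q+r)$ standard Gaussian matrix with columns $\mathbf g_j$, and $S=GG^\top$. Let $S'=\sum_{j>q}\mathbf g_j\mathbf g_j^\top$ and

$$\Sigma=I-\sum_{j\le q}\mathbf a_j\mathbf a_j^\top=S^{-1/2}S'S^{-1/2}.$$

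For $j\le q$, the vector $\mathbf g_j$ is independent of $S'$. The formula for the mean of an inverse Wishart matrix gives

$$\mathrm E\,\mathbf a_j^\top\Sigma^{-1}\mathbf a_j=\mathrm E\,\mathbf g_j^\top(S')^{-1}\mathbf g_j=\frac d{r-d-1}.\tag{11}$$

Condition on $\mathbf a_1,\dots,\mathbf a_q$. The matrix $\Sigma^{-1/2}[\mathbf a_{q+1},\dots,\mathbf a_{q+r}]$ has orthonormal rows, and its law is invariant under right multiplication by orthogonal matrices. So $\boldsymbol\zeta=\Sigma^{-1/2}\mathbf a_{q+1}$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^r$.

We compare this law with $\nu=\mathcal N(0,I/r)$, following the calculation of Diaconis & Freedman (1987). At a point of squared norm $t<1$, the density ratio is

$$\prod_{l=1}^{d/2}\Big(1-\frac{2l}r\Big)\cdot(1-t)^{(r-d-2)/2}e^{rt/2}.$$

The part depending on $t$ is largest at $t_0=(d+2)/r$, where its logarithm equals

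$$-\frac r2\int_0^{t_0}\log(1-v)\,dv\le-\sum_{l=1}^{d/2+1}\log\Big(1-\frac{2l}r\Big).$$

The ratio is therefore at most $1/(1-t_0)\le1/0.99$, and $\mathrm{KL}(\boldsymbol\zeta\,\|\,\nu)\le0.011$.

Observing $\delta\mathbf a_{q+1}+\eta\mathbf a_J$ is equivalent to observing $\boldsymbol\zeta+\mathbf t_J$, where $\mathbf t_j=(\eta/\delta)\Sigma^{-1/2}\mathbf a_j$. Since $\boldsymbol\zeta$ is centered,

$$\mathrm{KL}(\boldsymbol\zeta+\mathbf t_j\,\|\,\nu)=\mathrm{KL}(\boldsymbol\zeta\,\|\,\nu)+\tfrac r2\|\mathbf t_j\|_2^2.$$

Mutual information is at most the average divergence from any fixed reference law. Averaging over $J$ and the conditioning, and using (11), we obtain the upper bound

$$0.011+\frac{r}{2(r-d-1)}\cdot\frac{d\eta^2}{\delta^2}\le0.011+\frac{d\eta^2}{\delta^2}.\qquad∎$$

## 5. Conclusion and Future Work

For nonadaptive rotation-invariant designs with random flips, we have determined the sample complexity of one-step estimators up to logarithmic factors. In the compressive regime, the formula of Zhang et al. is essentially the best of its kind. Polynomial gains require at least order $n$ measurements and a small flip rate.

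Two questions remain open. One is to close the logarithmic gap in Corollary 1. The other is to determine the sample complexity over all designs. In particular, we do not know whether the factor $s^{3/2}$ in Theorem 4 is necessary.
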